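# A converse limit theorem for principal components of infinite variance functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kokoszka and Kulik derived random limits for the sample covariance operator and its eigenelements when i.i.d. functional data are regularly varying with index $\alpha\in(0,2)$. We determine how far regular variation can be relaxed. Consider i.i.d. observations in a separable Hilbert space, with no moment or tail assumption, and the pair formed by the axis of the first sample principal component and the proportion of variance it explains. We prove that this pair converges in distribution, with a nonconstant limit for the proportion, if and only if the data are regularly varying up to sign with index $\alpha\in(0,2)$ and their extremes are not confined to one axis. No normalizing sequence is assumed to exist. The limit law of the pair determines $\alpha$ and the angular measure of the axes, and hence the limit law of the whole operator. Bivariate examples show that the converse fails if only the eigenvectors converge, if only the eigenvalues converge, or if independence is weakened to 1-dependence.

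*AMS 2020 Subject Classification:* primary 62E20; secondary 60E07, 62H25.

*Keywords:* Converse theorem, Functional data, Infinite variance, Principal components, Regular variation, Self-normalization.

## 1. Introduction

Principal components are the standard device for reducing a sample of curves to a few coordinates. Let $X_1,X_2,\ldots$ be i.i.d. copies of a nonconstant random element $X$ of a real separable Hilbert space $\mathbb H$, such as $L^2(\mathcal U)$ or $\mathbb R^d$. The sample covariance operator
$$
\widehat C=\frac1N\sum_{n=1}^N(X_n-\bar X_N)\otimes(X_n-\bar X_N)
$$
has eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\hat v_j$. The most basic output of the analysis is the pair
$$
\hat\rho_N=\frac{\hat\lambda_1}{\sum_j\hat\lambda_j},\qquad \widehat\Pi_N=\hat v_1\otimes\hat v_1 . \tag{1}
$$
It records the proportion of variance explained by the first component, and that component without its arbitrary sign. Ties, and the event $\widehat C=0$, may be handled in any measurable way.

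When $E\|X\|^2<\infty$, the proportion $\hat\rho_N$ tends to a constant. The fluctuations of the eigenelements were described by Dauxois et al. [7] under a fourth moment, and by Kokoszka et al. [13] for tail indices in $(2,4)$. Kokoszka and Kulik [12] treated regularly varying $X$ with index $\alpha<2$. Under a further condition on projections of $X$, they showed that $Na_N^{-2}\widehat C$ converges to a stable random operator $C_\infty$, where $NP(\|X\|>a_N)\to1$. They deduced convergence of the eigenvalues and, under a separation condition, of the eigenfunctions.

There would seem to be room to extend this theory. The pair (1) is scale free, so it needs no sequence $a_N$, and it is only a small part of $\widehat C$. Could it converge for a wider class of distributions? Could other limit laws arise? Could the first component settle down while later ones do not? We show that all three answers are negative whenever the limiting proportion is random. Convergence of (1) then forces regular variation of $X\otimes X$ (Theorem 1), and its limit identifies the law of $C_\infty$ (Theorem 2). We also construct examples showing that neither coordinate of (1), nor independence, can be dispensed with (Theorem 4).

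The closest earlier results are of two kinds. Kuelbs and Mandrekar [14] characterized stable domains of attraction in Hilbert space. Their theorem gives a converse when the *entire* operator converges to a stable law after *deterministic* normalization. Converses without a normalizing sequence are known for scalar ratios:

- For the ratio of the maximum to the sum of positive variables, see Darling [6], Breiman [3] and Section 8.15 of [2].
- For Studentized means, Chistyakov and Götze [4] proved the conjecture of Logan et al. [17].
- For randomly weighted averages whose marks are independent of the weights, see Breiman [3], Mason and Zinn [18], Kevei and Mason [11] and Pavlenkov [19].

Our problem differs from these in that the size and the direction of $X$ may be arbitrarily dependent, and $\hat\lambda_1$ is neither a sum nor a maximum of independent terms. Moreover, an angular measure on a possibly infinite dimensional space has to be shown to exist. Work on principal components of the angles of extreme observations, e.g. [5, 8], concerns a different statistic and takes regular variation as a hypothesis. We know of no earlier converse for sample principal components.

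Section 2 fixes notation and collects the tools. Section 3 states the general results, and Section 4 the bivariate examples. Their proofs occupy Sections 5 and 6, respectively.

## 2. Preliminary results

Let $\mathcal S$ be the space of Hilbert–Schmidt operators on $\mathbb H$, and let $\|\cdot\|_1$ be the trace norm. We call the elements of the closed set $\mathbb A=\{v\otimes v:\|v\|=1\}\subset\mathcal S$ *axes*. The squared sine of the angle between two axes is
$$
k(\theta,\theta')=1-\langle\theta,\theta'\rangle_{\mathcal S}=\tfrac12\|\theta-\theta'\|_{\mathcal S}^2 .
$$
Write $X\otimes X=R\Theta$ with $R=\|X\|^2$ and $\Theta\in\mathbb A$, taking a fixed axis if $X=0$. Put $S_N=\sum_{n\le N}R_n\Theta_n$.

**Condition 1.** For some $\alpha=2p\in(0,2)$ and some probability measure $\Gamma$ on $\mathbb A$,
$$
\frac{P(R>xu,\ \Theta\in\cdot\,)}{P(R>u)}\xrightarrow{w}x^{-p}\,\Gamma(\cdot),\qquad u\to\infty,\quad x>0 .
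$$

Condition 1 says that $X$, multiplied by an independent random sign, is regularly varying with index $\alpha$. It follows from Assumption 1 of [12], and the two coincide for symmetric $X$. By Lemma 2 below, the signs of the observations are asymptotically invisible to $\widehat C$, so regular variation can only be necessary in this form.

For a nonnegative trace class operator $A$, let $\lambda_1(A)$ be its largest eigenvalue and $\Pi(A)$ a corresponding axis. Set
$$
\rho(A)=\frac{\lambda_1(A)}{\operatorname{tr}A},\qquad D(A)=\operatorname{tr}A-\lambda_1(A),\qquad T(A,\theta)=\operatorname{tr}A-\langle A,\theta\rangle_{\mathcal S},
$$
with $\rho(0)=1$.

**Lemma 1.**

(a) *$D(A)=\min_\theta T(A,\theta)$. Hence $D(A+B)\ge D(A)+D(B)$.*

(b) *$k(\theta,\Pi(A))\operatorname{tr}A\le 2T(A,\theta)$.*

(c) *If $\operatorname{tr}A\le b<r$, then $\big(1-\frac b{r-b}\big)T(A,\theta)\le D(r\theta+A)\le T(A,\theta)$.*

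**Proof.** Part (a) is the variational formula for $\lambda_1$. Write $T=T(A,\theta)$. Since $A\ge\lambda_1(A)\Pi(A)$, we have $\lambda_1(A)k(\theta,\Pi(A))\le T$. Together with $\operatorname{tr}A\le\lambda_1(A)+T$, this gives (b).

For (c), let $\theta=v\otimes v$ and $a=\langle Av,v\rangle$. If a unit vector $x$ has a component of length $s$ orthogonal to $v$, then
$$
\langle(r\theta+A)x,x\rangle\le r(1-s^2)+(\sqrt a+s\sqrt T)^2\le r+a+\frac{aT}{r-T}.
$$
The choice $x=v$ gives the value $r+a$. Subtract these bounds from the trace $r+a+T$. ∎

**Lemma 2.** *If $ER=\infty$, then almost surely*
$$
\frac{\|N\widehat C-S_N\|_1}{\operatorname{tr}S_N}\le\frac{\big(\sum_{n\le N}\sqrt{R_n}\big)^2}{N\sum_{n\le N}R_n}\to0,
\qquad
\Delta_N:=\Big\|\frac{\widehat C}{\operatorname{tr}\widehat C}-\frac{S_N}{\operatorname{tr}S_N}\Big\|_1\to0 .
$$

**Proof.** The inequality holds because $S_N-N\widehat C=N\bar X_N\otimes\bar X_N$. For every $M$,
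$$
\sum_{n\le N}\sqrt{R_n}\le N\sqrt M+\Big(\sum_{n\le N}1_{\{R_n>M\}}\Big)^{1/2}\Big(\sum_{n\le N} R_n\Big)^{1/2}.
$$
Since $N^{-1}\sum_{n\le N} R_n\to\infty$, the upper limit of the second ratio is at most $P(R>M)$. Let $M\to\infty$. The claim about $\Delta_N$ follows. ∎

For measures on $(0,\infty)\times\mathbb A$, we write $\nu_j\to\nu$ if the integrals converge for all bounded continuous functions that vanish for small $r$. This is $M_0$ convergence. It is metrizable, and a sequence is relatively compact if its restrictions to each set $\{r\ge x\}$ are bounded and tight [10]. Define
$$
G_\nu(x)=\int\min(r/x,1)\,\nu(dr,d\theta).
$$
If $G_\nu(1)<\infty$, let $C(\nu)=\sum_ir_i\theta_i$, where $(r_i,\theta_i)$ are the points of a Poisson process with intensity $\nu$. The series converges in trace norm, and Markov's inequality gives
$$
P(\operatorname{tr}C(\nu)\ge x)\le G_\nu(x). \tag{2}
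$$
The Mecke formula [15, Theorem 4.1] gives, for measurable $f\ge0$,
$$
E\sum_if\big(r_i,\theta_i,C(\nu)-r_i\theta_i\big)=\int Ef\big(r,\theta,C(\nu)\big)\,\nu(dr,d\theta). \tag{3}
$$

Set $\nu_{p,\Gamma}=pr^{-p-1}dr\,\Gamma(d\theta)$ and $C_\infty=C(\nu_{p,\Gamma})$. This is the LePage series [16] for the limit operator of [12]. By superposition of Poisson processes, independent copies $C_n$ of $C_\infty$ satisfy
$$
\sum_{n\le N}y_nC_n\overset d=\Big(\sum_{n\le N}y_n^p\Big)^{1/p}C_\infty,\qquad y_n>0 . \tag{4}
$$

The next lemma is the classical truncation argument, used in finite dimension in Lemma 10 of [12].

**Lemma 3.** *Let $N_j\to\infty$, and for each $j$ let $(R_{jn},\Theta_{jn})$, $n\le N_j$, be i.i.d. Suppose that $\nu_j=N_jP((R_{j1},\Theta_{j1})\in\cdot)\to\nu$ and that $\lim_{\epsilon\to0}\limsup_j\int_{r\le\epsilon}r\,d\nu_j=0$. Then $\sum_nR_{jn}\Theta_{jn}\xrightarrow dC(\nu)$ in trace norm.*

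**Proof.** Take $\epsilon$ with $\nu(r=\epsilon)=0$. The number of terms with $R_{jn}>\epsilon$ has a Poisson limit. If that limit is nonzero, the common conditional law of these terms converges weakly. Since $(r,\theta)\mapsto r\theta$ is continuous in trace norm, their sum converges in law. The remaining terms have expected total trace $\int_{r\le\epsilon}r\,d\nu_j$. Let $\epsilon\to0$. ∎

**Lemma 4.** *Almost surely, every positive eigenvalue of $C_\infty$ is simple.*

**Proof.** Suppose that $\lambda>0$ is a multiple eigenvalue. Some $\theta_i$ does not annihilate its eigenspace. That eigenspace also contains a nonzero vector annihilated by $\theta_i$, so $\lambda$ is an eigenvalue of $C_\infty-r_i\theta_i$.

Now fix $A$, $\theta$ and $\lambda$. If $(A+r\theta)x=\lambda x$ and $(A+r'\theta)x'=\lambda x'$, then $(r-r')\langle\theta x,x'\rangle=0$. So there is at most one $r$ for which $A+r\theta$ has a $\lambda$-eigenvector not annihilated by $\theta$. Letting $\lambda$ range over the eigenvalues of $A$ gives countably many $r$. By (3), the expected number of indices $i$ as above is zero. ∎

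We use three facts about Laplace transforms of measures on $[0,\infty)$; see [9, Sections XIII.1 and XIII.5] and [2, Corollary 8.1.7].

- **(L1)** If $\int e^{-tx}m_j(dx)\to q/t$ for all $t>0$, then $m_j[0,x]\to qx$ for all $x>0$. In particular, a measure with transform $q/t$ is $q$ times Lebesgue measure.
- **(L2)** If $\beta>0$, $c\ge0$ and $t^\beta\int e^{-tx}m(dx)\to c$ as $t\to\infty$, then $x^{-\beta}m[0,x]\to c/\int_0^\infty z^\beta e^{-z}dz$ as $x\to0$.
- **(L3)** If $1-Ee^{-R/u}$ is slowly varying as $u\to\infty$, then it is asymptotically equivalent to $P(R>u)$.

## 3. General converse results

Throughout this section the observations are i.i.d. and nonconstant. Convergence of the pair (1) means convergence in distribution in $[0,1]\times\mathbb A$, with the norm topology on $\mathbb A$.

### 3.1. Necessity of regular variation

**Theorem 1.** *The following statements are equivalent.*

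(i) *$(\hat\rho_N,\widehat\Pi_N)\xrightarrow d(\rho,\Pi)$ for some pair in which $\rho$ is not almost surely constant.*

(ii) *Condition 1 holds, and $\Gamma$ is not a point mass.*

*In that case $Na_N^{-2}\widehat C\xrightarrow dC_\infty$ in trace norm, where $NP(\|X\|>a_N)\to1$, and $(\rho,\Pi)\overset d=(\rho(C_\infty),\Pi(C_\infty))$.*

The implication (ii)⇒(i) is a mild extension of the results of [12]. Our contribution is (i)⇒(ii). It shows that convergence of the first component propagates to the others. Let $\Lambda_1\ge\Lambda_2\ge\cdots$ and $V_1,V_2,\ldots$ be the eigenvalues and eigenfunctions of $C_\infty$.

**Corollary 1.** *Assume (i). Let $Q$ be an integer not exceeding the dimension of the space spanned by the axes in the support of $\Gamma$. Then*
$$
\big(Na_N^{-2}\hat\lambda_j,\ \hat v_j\otimes\hat v_j\big)_{j\le Q}\xrightarrow d\big(\Lambda_j,\ V_j\otimes V_j\big)_{j\le Q}.
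$$

**Proof.** The axes $\theta_i$ are almost surely dense in the support of $\Gamma$, so $\Lambda_Q>0$. Eigenprojections are continuous at simple positive eigenvalues. Apply Theorem 1 and Lemma 4. ∎

### 3.2. Recovery of the tail index and the angular measure

Define
$$
\sigma_\Gamma(\theta)=\int k(\theta,\theta')^p\,\Gamma(d\theta').
$$

**Theorem 2.** *Under either condition of Theorem 1, $\inf\sigma_\Gamma>0$ and, as $\epsilon\to0$,*
$$
\epsilon^{-p}P\big(\rho\ge1-\epsilon,\ \Pi\in d\theta\big)\xrightarrow w\frac{\sin\pi p}{\pi p}\,\frac{\Gamma(d\theta)}{\sigma_\Gamma(\theta)} . \tag{5}
$$
*Moreover, the law of $(\rho,\Pi)$ determines $\alpha$ and $\Gamma$, and therefore the law of $C_\infty$.*

**Remark 1.** When the first component explains nearly everything, its axis follows a tilted version of $\Gamma$. The tilt favors axes that leave a small residual in the other observations. Given $m=\Gamma/\sigma_\Gamma$, one recovers $\Gamma=\sigma m$ from the linear equation $\sigma(\theta)=\int k(\theta,\theta')^p\sigma(\theta')\,m(d\theta')$. Lemma 10 supplies the required uniqueness.

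### 3.3. Constant limiting proportions

The cases left out of Theorem 1 correspond to the two endpoints of the range of $\alpha$ and to one trivial case.

**Theorem 3.** *Suppose that $(\hat\rho_N,\widehat\Pi_N)\xrightarrow d(c,\Pi)$ for a constant $c$.*

(a) *If $c<1$, then $E\min(\|X\|^2,u)$ is slowly varying as $u\to\infty$.*

(b) *If $c=1$ and $\Pi$ is not almost surely constant, then $P(\|X\|>u)$ is slowly varying.*

**Remark 2.** If $c=1$ and $\Pi$ is constant, nothing can be said about the tail. Every $X=\xi v$, with $\xi$ scalar and $v$ fixed, has such a limit. By Theorems 1 and 3, these are the only limits of (1) that leave the tail of $\|X\|$ unrestricted.

## 4. Bivariate observations

Theorem 1 uses both coordinates of (1) and the independence of the observations. The following examples show that each is needed, even in the plane and even when the limits are exactly those generated by $C_\infty$. Two of the examples satisfy
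$$
\liminf_{u\to\infty}\frac{\log P(\|X_1\|>u)}{\log u}<\limsup_{u\to\infty}\frac{\log P(\|X_1\|>u)}{\log u}=0 . \tag{6}
$$
Such a norm has no finite moment of positive order, and its tail is not regularly varying with any index.

**Theorem 4.** *Let $\mathbb H=\mathbb R^2$ and $p\in(0,1)$. Let $\Gamma$ be a probability measure on $\mathbb A$ other than a point mass, and let $C_\infty=C(\nu_{p,\Gamma})$.*

(a) *There is an i.i.d. sequence satisfying (6) for which $(\hat v_j\otimes\hat v_j)_{j\le2}\xrightarrow d(V_j\otimes V_j)_{j\le2}$.*

(b) *If $\Gamma$ is not rotation invariant, there is an i.i.d. sequence violating Condition 1 for which $N^{1-1/p}(\hat\lambda_1,\hat\lambda_2)\xrightarrow d(\Lambda_1,\Lambda_2)$.*

(c) *There is a strictly stationary 1-dependent sequence satisfying (6) for which $\widehat C/\operatorname{tr}\widehat C\xrightarrow dC_\infty/\operatorname{tr}C_\infty$. In particular, statement (i) of Theorem 1 holds for this sequence.*

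**Remark 3.** In example (b) the norm is regularly varying, and it is the angular part of Condition 1 that fails. We do not know whether, for i.i.d. data, convergence of $\hat\rho_N$ alone to a nonconstant limit forces regular variation of $\|X\|$.

## 5. Proofs of the results of Section 3

The proof of necessity has three stages. We first show that the rescaled tails of $X\otimes X$ have a compact, scale invariant set of limit points. Each limit point generates a family of Poisson sums, indexed by a sample size parameter $t$, along which the limit law in (i) cannot change. We then examine this law near $\rho=1$, where a single observation dominates. Finally, the absence of any dependence on $t$ yields a functional equation whose only solutions are powers.

Write
$$
\bar F(u)=P(R>u),\qquad G(u)=E\min(R/u,1),\qquad \Phi(s)=1-Ee^{-sR}.
$$
Then $\bar F\le G$ and $G(u)/2\le\Phi(1/u)\le G(u)$. The function $uG(u)=\int_0^u\bar F$ is nondecreasing.

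### 5.1. Two sampling devices

*A dominant observation.* For $\eta\in(0,1)$ and $u>0$, take $N=\lceil1/(2G(\eta u))\rceil$, which tends to infinity with $u$. The events
$$
E_n=\Big\{R_n>u,\ \sum_{m\le N,\,m\ne n}R_m<\eta u\Big\},\qquad n\le N,
$$
are disjoint. We have $P(\operatorname{tr}S_{N-1}\ge\eta u)\le(N-1)G(\eta u)\le1/2$ and $G(\eta u)\le G(u)/\eta$. So for every Borel set $B\subset\mathbb A$,
$$
\sum_{n\le N}P(E_n,\ \Theta_n\in B)\ge\frac\eta4\,\frac{P(R>u,\ \Theta\in B)}{G(u)},
\qquad T(S_N,\Theta_n)\le\eta\operatorname{tr}S_N\ \text{ on }E_n. \tag{7}
$$

*A size-biased observation.* We use the familiar representation of size-biased sampling by exponential clocks; cf. [20]. Let $\tau_n=\mathcal E_n/R_n\in(0,\infty]$, where the $\mathcal E_n$ are i.i.d. standard exponential variables independent of the data. Then $P(\tau_n\le s)=\Phi(s)$. On the event $S_N\ne0$, let $I$ be the index minimizing $\tau_n$ over $n\le N$, and set
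$$
w_N=\frac{T(S_N,\Theta_I)}{\operatorname{tr}S_N},\qquad W_N=\tau_I\,T(S_N,\Theta_I).
$$
Expectations involving $I$ are restricted to this event, whose probability tends to one.

Given the data, $I=n$ with probability $R_n/\operatorname{tr}S_N$, and $\tau_I\operatorname{tr}S_N$ is a standard exponential variable independent of $I$. Thus $Ee^{-yW_N}=E(1+yw_N)^{-1}$. Also
$$
w_N\ge1-\rho(S_N),\qquad E[w_N\mid X_1,\ldots,X_N]=1-\frac{\operatorname{tr}(S_N^2)}{(\operatorname{tr}S_N)^2}\le2(1-\rho(S_N)). \tag{8}
$$
Jensen's inequality now gives
$$
E\frac1{1+2y(1-\rho(S_N))}-P(S_N=0)\le Ee^{-yW_N}\le E\frac1{1+y(1-\rho(S_N))}. \tag{9}
$$

For $y\ge0$, define
$$
\Psi_y(s,\theta)=1-E\exp\{-sR(1+yk(\theta,\Theta))\}\le\Phi((1+y)s).
$$
Let $L_y=-\log(1-\Psi_y(\tau_1,\Theta_1))$ if $\tau_1<\infty$, and $L_y=\infty$ otherwise. Conditioning on the observation with the smallest clock gives, for $N\ge2$,
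$$
E\big[e^{-yW_N};\ \Theta_I\in B\big]=N\,E\big[e^{-(N-1)L_y};\ \Theta_1\in B\big]. \tag{10}
$$

### 5.2. Compactness of the rescaled tails

In Sections 5.2–5.4 we assume statement (i) of Theorem 1. Then $ER=\infty$, since otherwise the law of large numbers would make $\rho$ constant. By Lemma 2, $\rho(S_N)\xrightarrow d\rho$.

**Lemma 5.** *There are $\delta\in(0,1)$, $K<\infty$ and $u_0$ such that*
$$
x^{\delta-1}\le\frac{G(xu)}{G(u)}\le Kx^{-\delta},\qquad x\ge1,\ u\ge u_0. \tag{11}
$$

**Proof.** *Upper bound.* By iteration, it suffices to find $M>1$ with $\liminf_{s\to0}\Phi(Ms)/\Phi(s)>1$. Suppose that there is no such $M$. We show that $q=P(\rho=1)$ must then equal one, contrary to (i). This step is analogous to the result of [1] on ties for the sample maximum.

By (9), there are integers $n_j$ and numbers $\epsilon_j\to0$ such that $|Ee^{-jW_N}-q|\le\epsilon_j$ for all $N\ge n_j$. Choose $s_j$ so that
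$$
z_j:=\Phi(s_j)\le\frac1{jn_j},\qquad \Phi((1+j)s_j)\le(1+1/j)z_j .
$$
Let $m_j=z_j^{-1}P(L_j/z_j\in\cdot)$ on $[0,\infty)$. Apply (10) with $B=\mathbb A$ and with $N-1$ equal to $\lfloor t/z_j\rfloor$ and to $\lceil t/z_j\rceil$. By monotonicity, $\int e^{-tx}m_j(dx)\to q/t$ for each $t>0$. Hence $m_j[0,x]\to qx$ by (L1).

Fix $x>1$. For large $j$, the event $\{\tau_1\le s_j\}$, which has probability $z_j$, implies
$$
L_j\le-\log\big(1-(1+1/j)z_j\big)\le xz_j .
$$
So $m_j[0,x]\ge1$, and $qx\ge1$. As $x>1$ was arbitrary, $q=1$.

*Lower bound.* The function $\log(uG(u))$ has derivative $\bar F(u)/(uG(u))$ almost everywhere. It therefore suffices to prove $\liminf\bar F(u)/G(u)>0$. If this fails, there are $u_j,N_j\to\infty$ with $N_j\bar F(u_j)\to0$ and $N_jG(u_j)\to\infty$. With probability tending to one, $S_{N_j}$ equals
$$
S_j'=\sum_{n\le N_j}R_n\Theta_n1_{\{R_n\le u_j\}} .
$$
Put $e_j=E\operatorname{tr}S_j'=N_ju_j(G(u_j)-\bar F(u_j))$, so that $e_j/u_j\to\infty$. Both $E\|S_j'-ES_j'\|_{\mathcal S}^2$ and $\operatorname{Var}(\operatorname{tr}S_j')$ are at most $u_je_j=o(e_j^2)$. Hence $\rho(S_{N_j})-\lambda_1(ES_j')/e_j\to0$ in probability. This makes $\rho$ constant, a contradiction. ∎

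Let $\nu^{(u)}=P((R/u,\Theta)\in\cdot)/G(u)$, restricted to $r>0$. Let $\mathcal L$ be the set of limits of $\nu^{(u_j)}$ along sequences $u_j\to\infty$. For $x>0$, let $\nu^{[x]}$ denote the image of $\nu/G_\nu(x)$ under $(r,\theta)\mapsto(r/x,\theta)$.

**Lemma 6.** *Every sequence $\nu^{(u_j)}$ with $u_j\to\infty$ has a convergent subsequence, and $\mathcal L$ is compact. Each $\nu\in\mathcal L$ satisfies $G_\nu(1)=1$ and*
$$
x^{\delta-1}\le\frac{G_\nu(xz)}{G_\nu(z)}\le Kx^{-\delta}\quad(x\ge1,\ z>0),
\qquad\int_{r\le\epsilon}r\,d\nu\le\epsilon^\delta\quad(\epsilon\le1). \tag{12}
$$
*Moreover, $\nu^{[x]}\in\mathcal L$ for every $x>0$.*

**Proof.** For a compact set $\mathcal K\subset\mathbb A$, let $\mathcal K_\eta=\{\theta:\min_{\theta'\in\mathcal K}k(\theta,\theta')\le4\eta\}$. On $E_n\cap\{\Delta_N\le\eta\}$, Lemma 1(b) gives $k(\Theta_n,\widehat\Pi_N)\le4\eta$. By (7) and Lemma 2,
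$$
\limsup_{u\to\infty}\frac{P(R>u,\ \Theta\notin\mathcal K_\eta)}{G(u)}\le\frac4\eta\,\sup_NP(\widehat\Pi_N\notin\mathcal K).
$$
The sequence $\widehat\Pi_N$ is tight, so for each $\eta$ the right side can be made arbitrarily small. Since $\mathbb A$ is complete, the measures $P(R>u_j,\Theta\in\cdot)/G(u_j)$ are tight whenever $u_j\to\infty$.

Apply this to fixed multiples of $u_j$, and use (11) to control the total mass and large values of $r$. It follows that the restrictions of $\nu^{(u_j)}$ to each set $\{r\ge x\}$ are bounded and tight. This proves the first assertion. A diagonal argument shows that $\mathcal L$ is compact.

For $\epsilon\le1$ and $\epsilon u\ge u_0$, (11) gives
$$
\int_{r\le\epsilon}r\,d\nu^{(u)}\le\epsilon G(\epsilon u)/G(u)\le\epsilon^\delta. \tag{13}
$$
Consequently, $\nu^{(u_j)}\to\nu$ implies $G(xu_j)/G(u_j)\to G_\nu(x)$, and then $\nu^{(xu_j)}\to\nu^{[x]}$. The remaining assertions follow. ∎

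Fix a continuous function $\chi:[0,1]\to[0,1]$ that vanishes on $[0,3/5]$ and equals one on $[2/3,1]$. For $y>0$ and a Lipschitz function $h:\mathbb A\to[0,1]$, put
$$
f_y(A)=\chi(\rho(A))\,e^{-yD(A)/\lambda_1(A)}\,h(\Pi(A)),\qquad
H_h(y)=E\big[\chi(\rho)\,e^{-y(1-\rho)/\rho}\,h(\Pi)\big].
$$
The function $f_y$ is scale invariant. It is continuous in trace norm at every $A\neq0$, because the top eigenvalue is simple when $\rho(A)>1/2$.

Suppose that $\nu^{(u_j)}\to\nu$, and take the sample size $N_j=\lfloor t/G(u_j)\rfloor$. Lemmas 2 and 3, with (13), give $N_j\widehat C/u_j\xrightarrow dC(t\nu)$. This limit is almost surely nonzero, since $\nu$ has infinite mass by (12). Comparing with (i), we obtain the invariance on which the proof rests:
$$
\rho(C(t\nu))\overset d=\rho,\qquad Ef_y(C(t\nu))=H_h(y),\qquad\text{for all }\nu\in\mathcal L,\ t>0 . \tag{14}
$$

### 5.3. The limit law near $\rho=1$

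Define
$$
\phi_\nu(s,\theta)=\int\big(1-e^{-srk(\theta,\theta')}\big)\,\nu(dr,d\theta'),
$$
so that $Ee^{-sT(C(t\nu),\theta)}=e^{-t\phi_\nu(s,\theta)}$.

**Lemma 7.** *There are $c_0,\kappa>0$ such that, for all $\nu\in\mathcal L$, $\theta\in\mathbb A$ and $s,t>0$,*
$$
Ee^{-sD(C(t\nu))}\le e^{\kappa-c_0tG_\nu(1/s)},\qquad c_0G_\nu(1/s)\le\phi_\nu(s,\theta)\le G_\nu(1/s). \tag{15}
$$
*Consequently, for a constant $K_t$ that does not depend on $\nu$, $\theta$ or $r$,*
$$
e^{-t\phi_\nu(1/r,\theta)}\le K_t\min(r,1)^2. \tag{16}
$$

**Proof.** Choose $\eta>0$ with $P(\rho\le1-\eta)\ge2\eta$. Since $G_\nu(1)=1$, we have $Ee^{-\operatorname{tr}C(t\nu)}\le e^{-t/2}$. So there is $t_0$, independent of $\nu$, with $P(\operatorname{tr}C(t_0\nu)<1)\le\eta$. By (14), $P(D(C(t_0\nu))\ge\eta)\ge\eta$. Hence $Ee^{-D(C(t_0\nu))}\le e^{-\kappa}$ for some $\kappa>0$ independent of $\nu$.

Superadditivity of $D$ now gives $Ee^{-D(C(t\nu))}\le e^{-\kappa\lfloor t/t_0\rfloor}$. Since
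$$
s\,C(t\nu)\overset d=C\big(tG_\nu(1/s)\,\nu^{[1/s]}\big)
$$
and $\nu^{[1/s]}\in\mathcal L$, the first bound in (15) holds with $c_0=\kappa/t_0$.

As $T(\cdot,\theta)\ge D$, the same bound applies to $e^{-t\phi_\nu(s,\theta)}$. Letting $t\to\infty$ gives the lower bound on $\phi_\nu$. The upper bound is immediate. Finally, (16) follows because $G_\nu(r)\ge K^{-1}r^{-\delta}$ for $r\le1$. ∎

The uniformity in $\nu$ in the next lemma is essential.

**Lemma 8.** *For fixed $t>0$ and $h$, as $y\to\infty$,*
$$
\sup_{\nu\in\mathcal L}\frac1{G_\nu(y)}\left|H_h(y)-t\int h(\theta)\,e^{-t\phi_\nu(y/r,\theta)}\,\nu(dr,d\theta)\right|\to0 .
$$

**Proof.** Let $C=C(t\nu)=\sum_i r_i\theta_i$, so that $H_h(y)=Ef_y(C)$ by (14). Put $\ell=y^{1-\delta/4}$ and $b=y^{1/2}$. Then $b/\ell\to0$. Call a point *large* if $r_i>\ell$, and *dominant* if in addition $\operatorname{tr}C-r_i\le b$. A dominant point is the only large point. All estimates below are uniform in $\nu$. We use the bounds $G_\nu(y)\ge1/y$ and $G_\nu(\ell)\le(y/\ell)G_\nu(y)$.

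*No large point.* The sum $\Sigma=\sum_ir_i1_{\{r_i\le\ell\}}$ satisfies $Ee^{\Sigma/\ell}\le e^{2tG_\nu(\ell)}\le e^{2t}$. If there is no large point, then $\lambda_1(C)\le\Sigma$, so
$$
f_y(C)\le1_{\{\Sigma>\ell y^{\delta/8}\}}+\exp\{-y^{\delta/8}D(C)\}.
$$
By Markov's inequality, (12) and (15), the expectation of the right side decays faster than any power of $y$. It is thus $o(G_\nu(y))$.

*A large point that is not dominant.* By (2), (3) and (12), the expected number of such points is
$$
t\,\nu(r>\ell)\,P(\operatorname{tr}C>b)\le t^2G_\nu(\ell)G_\nu(b)\le t^2Ky^{-\delta/4}G_\nu(y). \tag{17}
$$

*A dominant point.* The two preceding estimates and (3) give
$$
H_h(y)=t\int_{r>\ell}E\big[f_y(r\theta+C);\ \operatorname{tr}C\le b\big]\,\nu(dr,d\theta)+o(G_\nu(y)). \tag{18}
$$
Suppose that $r>\ell$ and $\operatorname{tr}C\le b$, and set $z=yT(C,\theta)/r$. Then $r\le\lambda_1(r\theta+C)\le r+b$, and the factor $\chi$ equals one for large $y$. By Lemma 1(b) and (c),
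$$
f_y(r\theta+C)=(h(\theta)+o(1))\,e^{-(1+o(1))z}=h(\theta)e^{-z}+o(1)\,e^{-z/2},
$$
where the $o(1)$ terms have deterministic bounds depending only on $y$ and $h$. By (16),
$$
\int Ee^{-z/2}\,d\nu=\int e^{-t\phi_\nu(y/(2r),\theta)}\,d\nu\le4K_tG_\nu(y).
$$
We may therefore replace $f_y(r\theta+C)$ in (18) by $h(\theta)e^{-z}$. By (17), we may then drop the restriction $\operatorname{tr}C\le b$. It remains to restore the range $r\le\ell$. By (16), its contribution is at most
$$
tK_t(\ell/y)^2G_\nu(\ell)\le tK_t(\ell/y)G_\nu(y)=o(G_\nu(y)).\qquad∎
$$

### 5.4. Identification of the limit points

Set $g_p=\int_0^\infty z^{-p}e^{-z}dz$.

**Lemma 9.** *Every $\mu\in\mathcal L$ equals $(1-p)\nu_{p,\Gamma}$ for some $p\in(0,1)$ and some probability measure $\Gamma$ with $\inf\sigma_\Gamma>0$. For these $p$ and $\Gamma$, and every Lipschitz $h:\mathbb A\to[0,1]$,*
$$
\lim_{y\to\infty}y^pH_h(y)=\frac1{g_p}\int\frac{h}{\sigma_\Gamma}\,d\Gamma . \tag{19}
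$$

**Proof.** We regard $\mu$ as the far tail of other members of $\mathcal L$. Put $\nu_n=\mu^{[1/n]}\in\mathcal L$, so that $\nu_n^{[n]}=\mu$. Pass to a subsequence along which $\nu_n\to\nu\in\mathcal L$. By (12), $\phi_{\nu_n}\to\phi_\nu$ pointwise.

Fix $x,t>0$. Apply Lemma 8 to $\nu_n$ with $y=xn$, and note that $G_{\nu_n}(xn)/G_{\nu_n}(n)=G_\mu(x)$. This gives
$$
\frac{H_h(xn)}{G_{\nu_n}(n)}=t\int h(\theta)e^{-t\phi_{\nu_n}(x/r,\theta)}\,d\mu+o(1)\ \longrightarrow\ t\int h(\theta)e^{-t\phi_\nu(x/r,\theta)}\,d\mu ,
$$
where (16) justifies dominated convergence. The left side does not involve $t$, so the limit does not depend on $t$.

Let $\Gamma$ be the $\theta$-marginal of the probability measure $\min(r,1)\mu(dr,d\theta)$. Disintegrate $\mu=\mu_\theta(dr)\Gamma(d\theta)$, with $\int\min(r,1)\mu_\theta(dr)=1$. Since $h$ is arbitrary, for $\Gamma$-almost every $\theta$ there is a positive finite function $m$ such that
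$$
\int e^{-t\phi_\nu(x/r,\theta)}\mu_\theta(dr)=\frac{m(x)}t. \tag{20}
$$
This holds first for rational $x,t>0$. It extends to all $x,t>0$ because the left side is continuous, by (16).

Fix such a $\theta$ and write $\phi=\phi_\nu(\cdot,\theta)$. By its definition, (12) and (15), $\phi$ is a continuous increasing bijection of $(0,\infty)$. By (20) and (L1), the image of $\mu_\theta$ under $r\mapsto\phi(x/r)$ is $m(x)$ times Lebesgue measure. Thus
$$
\mu_\theta(r,\infty)=m(x)\,\phi(x/r),\qquad r,x>0 . \tag{21}
$$
Dividing (21) by its value at $r=1$ shows that $\phi(x/r)/\phi(x)$ does not depend on $x$. So $\phi/\phi(1)$ is multiplicative, and $\phi(s)=\phi(1)s^p$ for some $p$.

By (15), $\phi(s)$ is comparable to $G_\nu(1/s)$. Hence $p$ does not depend on $\theta$, and $\delta\le p\le1-\delta$ by (12). Now (21) and the normalization of $\mu_\theta$ give $\mu_\theta(r,\infty)=(1-p)r^{-p}$. That is, $\mu=(1-p)\nu_{p,\Gamma}$.

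For this measure,
$$
G_\mu(y)=y^{-p},\qquad\phi_\mu(s,\theta)=(1-p)g_p\,\sigma_\Gamma(\theta)s^p .
$$
So $\inf\sigma_\Gamma>0$ by (15). Finally, apply Lemma 8 to $\mu$ itself. The substitution $z=r^{-p}$ gives
$$
t\int_0^\infty e^{-t\phi_\mu(y/r,\theta)}(1-p)pr^{-p-1}dr=\frac{y^{-p}}{g_p\sigma_\Gamma(\theta)},
$$
which proves (19). ∎

**Lemma 10.** *Fix $p$. Let $\Gamma$ and $\Gamma'$ be probability measures on $\mathbb A$ for which $\sigma_\Gamma$ and $\sigma_{\Gamma'}$ are bounded away from zero. If $\Gamma/\sigma_\Gamma=\Gamma'/\sigma_{\Gamma'}$, then $\Gamma=\Gamma'$.*

**Proof.** We have $\Gamma'=w\Gamma$ with the bounded density $w=\sigma_{\Gamma'}/\sigma_\Gamma$. Hence $\int k(\theta,\theta')^pw(\theta')\Gamma(d\theta')=w(\theta)\sigma_\Gamma(\theta)$. By the symmetry of $k$,
$$
\iint k(\theta,\theta')^p\big(w(\theta)-w(\theta')\big)^2\,\Gamma(d\theta)\Gamma(d\theta')
=2\int w^2\sigma_\Gamma\,d\Gamma-2\int w^2\sigma_\Gamma\,d\Gamma=0 .
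$$
Since $k>0$ off the diagonal, $w$ is constant $\Gamma$-almost everywhere. The constant is one. ∎

### 5.5. Proofs of the theorems

**Proof of Theorem 1.** Assume (i). The function $H_h$ depends only on the law of $(\rho,\Pi)$. Taking $h=1$ in (19) shows that all members of $\mathcal L$ have the same $p$. Taking general $h$ shows that they have the same measure $\Gamma/\sigma_\Gamma$. By Lemma 10, $\mathcal L$ has a single element. Lemma 6 then gives $\nu^{(u)}\to(1-p)\nu_{p,\Gamma}$ as $u\to\infty$. In particular $\bar F(u)/G(u)\to1-p$, and Condition 1 follows. Since $\inf\sigma_\Gamma>0$, the measure $\Gamma$ is not a point mass.

Assume (ii). Then $ER=\infty$ and $NP((R/a_N^2,\Theta)\in\cdot)\to\nu_{p,\Gamma}$. Karamata's theorem [2] gives $G(u)\sim\bar F(u)/(1-p)$, so
$$
Na_N^{-2}E[R;\ R\le\epsilon a_N^2]\le N\epsilon\, G(\epsilon a_N^2)\to\frac{\epsilon^{1-p}}{1-p}.
$$
Lemmas 2 and 3 yield $Na_N^{-2}\widehat C\xrightarrow dC_\infty$ in trace norm. By Lemma 4, the pair (1) converges to $(\rho(C_\infty),\Pi(C_\infty))$.

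As $\Gamma$ is not a point mass, $C_\infty$ has rank at least two, so $\rho(C_\infty)<1$ almost surely. On the other hand, (3) shows that for every $\epsilon>0$, with positive probability, some point has $\operatorname{tr}C_\infty-r_i<\epsilon r_i$. On that event $\rho(C_\infty)>1-\epsilon$. So $\rho(C_\infty)$ is not constant. ∎

**Proof of Theorem 2.** Removing $\chi$ from $H_h(y)$ changes it by at most $e^{-y/2}$. Apply (19) and (L2) to the measure $E[h(\Pi);\ (1-\rho)/\rho\in\cdot\,]$. Euler's reflection formula gives $g_p\int_0^\infty z^pe^{-z}dz=\pi p/\sin\pi p$. Since bounded Lipschitz functions determine weak convergence, (5) follows. Relation (5) determines $p$ and $\Gamma/\sigma_\Gamma$, and Lemma 10 then determines $\Gamma$. ∎

**Proof of Theorem 3.** Only Sections 2 and 5.1 are used here.

(a) The claim is trivial if $ER<\infty$. Otherwise $\rho(S_N)\to c$ in probability. Take $\eta<1-c$ in (7). Then
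$$
\frac\eta4\,\frac{\bar F(u)}{G(u)}\le P(\rho(S_N)\ge1-\eta)\to0 .
$$
So the derivative of $\log(uG(u))$ is $o(1/u)$, and $uG(u)=E\min(R,u)$ is slowly varying.

(b) If $ER<\infty$, then $c=1$ means that the covariance operator has rank one, which makes $\Pi$ constant. Thus $ER=\infty$. By (8) and Lemmas 1(b) and 2,
$$
k(\Theta_I,\widehat\Pi_N)\le2w_N+2\Delta_N\xrightarrow P0 ,
$$
so $\Theta_I\xrightarrow d\Pi$. Let $B$ be a continuity set of the law of $\Pi$. Then (10) with $y=0$ and (L2) give, as $s\to0$,
$$
\Phi_B(s):=E[1-e^{-sR};\ \Theta\in B]=P(\tau_1\le s,\ \Theta_1\in B)=(P(\Pi\in B)+o(1))\,\Phi(s).
$$
Likewise, (9), (10) and (L2) give, for each fixed $y$,
$$
P(L_y\le z)\sim z,\qquad z\to0. \tag{22}
$$

Choose continuity sets $B_1,B_2$ at positive distance from each other, with $\beta=\min_iP(\Pi\in B_i)>0$. Choose $y$ so large that every $\theta$ satisfies $k(\theta,\cdot)\ge1/y$ throughout at least one of them. Since $\Phi(2s)\le2\Phi(s)$, we have, uniformly in $\theta$,
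$$
\Psi_y(s,\theta)\ge\Phi(s)+\min_i\{\Phi_{B_i}(2s)-\Phi_{B_i}(s)\}\ge\Phi(s)+\beta\{\Phi(2s)-\Phi(s)\}-o(\Phi(s)).
$$

Suppose that $\Phi(2s_j)\ge(1+\epsilon)\Phi(s_j)$ for some $\epsilon>0$ and $s_j\to0$. Put $z_j=(1+\beta\epsilon/2)\Phi(s_j)$. For large $j$, the event $\tau_1>s_j$ implies $L_y\ge\Psi_y(s_j,\Theta_1)>z_j$. Hence $P(L_y\le z_j)\le\Phi(s_j)$, contradicting (22). Therefore $\Phi(2s)/\Phi(s)\to1$. As $\Phi$ is monotone, it is slowly varying at zero, and (L3) completes the proof. ∎

## 6. Proofs of the results of Section 4

Parts (a) and (c) of Theorem 4 rest on a classical consequence of stability: an independent random scale can be absorbed into the normalization.

Let $t_1=2$ and $t_{j+1}=\exp(\exp t_j)$. Let $Y_n$, $n\in\mathbb Z$, be i.i.d. with values in $\{t_j\}$ and with $P(Y_n=t_j)$ proportional to $1/\log t_j$. Independently, let $C_n$ be i.i.d. copies of $C_\infty$, with eigenvalues $\Lambda_{n1}>\Lambda_{n2}>0$ and unit eigenvectors $V_{n1},V_{n2}$ chosen as measurable functions of $C_n$. Conditioning on the $Y_n$ in (4) gives, for every $N$,
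$$
M_N:=b_N^{-1}\sum_{n=1}^NY_nC_n\overset d=C_\infty,\qquad b_N=\Big(\sum_{n=1}^NY_n^p\Big)^{1/p}. \tag{23}
$$
Put $Z_n=Y_n\operatorname{tr}C_n$. Then $EZ_n=\infty$ and, by (2),
$$
P(Z_n>t_j^2)\le P(Y_n>t_j)+P(\operatorname{tr}C_\infty>t_j)=O(t_j^{-p}). \tag{24}
$$

**Proof of Theorem 4(a).** Define
$$
X_n=\{Y_n(\Lambda_{n1}-\Lambda_{n2})\}^{1/2}\,V_{n1}.
$$
Then $\|X_n\|^2\le Z_n$. Also $P(\|X_n\|^2>t_j^{1/2})\ge P(Y_n=t_j)/2$ for large $j$. Together with (24), this proves (6).

Let $A^\circ$ denote the traceless part of a symmetric $2\times2$ matrix $A$. It has the same ordered eigenvectors as $A$. By construction $(X_n\otimes X_n)^\circ=Y_nC_n^\circ$, so $S_N^\circ=b_NM_N^\circ$. Moreover, $\operatorname{tr}S_N\le b_N\operatorname{tr}M_N$. Lemma 2 and (23) give
$$
Nb_N^{-1}\widehat C^\circ=M_N^\circ+o_P(1)\xrightarrow dC_\infty^\circ .
$$
The limit has distinct eigenvalues by Lemma 4, so both eigenprojections converge jointly. ∎

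**Proof of Theorem 4(b).** Let $P(R>u)=u^{-p}$ for $u\ge1$. Let $V$ be an independent unit vector such that $V\otimes V$ has law $\Gamma$. Write $O_\omega$ for rotation by the angle $\omega$, and set
$$
X=\sqrt R\;O_{\omega(R)}V,\qquad\omega(r)=\log(1+\log r).
$$
For each $x>0$, $\omega(xu)-\omega(u)\to0$ as $u\to\infty$. On the other hand, $\omega$ is continuous and unbounded. Therefore every rotation of $\Gamma$ is a limit point of $P(\Theta\in\cdot\mid R>u)$, and Condition 1 fails.

Let $u_N=N^{1/p}$. The tensor squares of the vectors $u_N^{-1/2}O_{-\omega(u_N)}X_n$, $n\le N$, satisfy the hypotheses of Lemma 3 with limit $\nu_{p,\Gamma}$. A common rotation does not change eigenvalues, so the claim follows from Lemmas 2 and 3. ∎

**Proof of Theorem 4(c).** Put $A_n=(Y_n\Lambda_{n1})^{1/2}V_{n1}$ and $B_n=(Y_n\Lambda_{n2})^{1/2}V_{n2}$, so that $A_n\otimes A_n+B_n\otimes B_n=Y_nC_n$. The sequence
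$$
X_n=A_n+B_{n-1}
$$
is strictly stationary and 1-dependent. We have $\|X_1\|^2\le2Z_1+2Z_0$. Since $\|X_1\|\ge\|A_1\|-\|B_0\|$, independence gives $P(\|X_1\|^2>t_j^{1/2})\ge P(Y_1=t_j)/2$ for large $j$. So (6) follows from (24), as in part (a).

Expanding the squares and bounding the boundary, cross and centering terms gives
$$
\|N\widehat C-b_NM_N\|_1\le Z_0+Z_N+2\sum_{n=1}^N\sqrt{Z_nZ_{n-1}}+\frac4N\Big(\sum_{n=0}^N\sqrt{Z_n}\Big)^2. \tag{25}
$$
Let $U_N=\sum_{n=0}^NZ_n$ and
$$
\zeta_N=\frac{\big(\sum_{n=0}^N\sqrt{Z_n}\big)^2}{(N+1)U_N}\le1 .
$$
Lemma 2, applied to the i.i.d. variables $Z_n$, shows that $E\zeta_N\to0$. By exchangeability,
$$
E\,\frac{Z_0+Z_N}{U_N}=\frac2{N+1},\qquad
E\,\frac{\sum_{n=1}^N\sqrt{Z_nZ_{n-1}}}{U_N}=\frac1{N+1}\,E\,\frac{\sum_{0\le m\ne n\le N}\sqrt{Z_mZ_n}}{U_N}\le E\zeta_N .
$$
Thus the right side of (25) is $o_P(U_N)$. Since $b_N\operatorname{tr}M_N=U_N-Z_0$, we conclude that
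$$
\frac{\widehat C}{\operatorname{tr}\widehat C}-\frac{M_N}{\operatorname{tr}M_N}\xrightarrow P0 .
$$
By (23), the second ratio has the law of $C_\infty/\operatorname{tr}C_\infty$ for every $N$. Statement (i) follows from Lemma 4 and the fact, shown in the proof of Theorem 1, that $\rho(C_\infty)$ is not constant. ∎
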